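# The Computational Cost of Exact Fusion and Sparsity Regularisation with One and Two Categorical Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to compute the ClusterLearn-L0 estimator of Behdin et al. (2026), which penalises both the number of distinct coefficients of each categorical predictor and the number of nonzero coefficients. With a single predictor and $n$ observations, the cost is $n^{\Theta(\log n)}$: we give an exact algorithm and a matching lower bound under the Exponential Time Hypothesis. Under this hypothesis, the problem is therefore neither polynomial nor NP-hard. It becomes polynomial if the intercept is fixed, if either penalty is dropped, or if the levels are equally frequent. We also show that, under Gaussian noise with an arbitrary mean, a polynomial-time algorithm finds the global solution with high probability. With two predictors, the problem is NP-hard to approximate within any constant factor. Moreover, unless NP ⊆ BPP, no polynomial-time estimator of any kind satisfies the oracle inequality of the global solution.

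## 1 Introduction

Postcodes, product types and diagnosis codes have many levels, and some levels are observed far more often than others. Regression models with such predictors are easier to estimate and interpret when many levels share a coefficient. Behdin et al. (2026) obtain such models by adding two penalties to the least squares loss. One counts the distinct coefficient values of each predictor, and the other counts the nonzero coefficients.

Their statistical guarantees concern the global minimiser. To compute it, they use mixed integer programming. To approximate it, they use block coordinate descent, which updates one predictor at a time by dynamic programming and updates the intercept separately. This raises a basic question: *for how many categorical predictors can the global minimiser be computed efficiently?*

One might expect a single predictor to be easy, since clustering numbers on a line is easy. However, the sparsity penalty singles out one cluster, whose value is the intercept. A rare level may join this cluster even when its mean is far from the intercept. The cluster can thus interleave with all the others and link decisions made along the whole line. We show that this link has a quasi-polynomial cost, that noise removes the cost, and that a second predictor makes the problem hard even with noise.

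### 1.1 Related Work

**Fusion with one predictor.** Without a sparsity penalty, optimal clusters are intervals of the sorted level means and can be found by dynamic programming (Fisher, 1958; Grønlund et al., 2017). Stokell et al. (2021) exploit the same ordering for a concave fusion penalty. The block solver of Behdin et al. (2026) applies an extension of the segmentation algorithm of Johnson (2013) to the sorted means.

Dupin and Nielsen (2023) observe that the interval property fails for weighted clustering with excluded points. The work closest to ours is that of Yu and Jin (2026). They solve weighted fusion with at most $K$ nonzero values and $U$ nonzero coefficients in $O(p^4+Kp^2U^2)$ operations, where $p$ is the number of levels. Their exclusion costs are fixed in advance, which corresponds to a known intercept.

**Parametric shortest paths.** When arc lengths depend linearly on a parameter, the shortest path length in an $m$-vertex graph has $m^{O(\log m)}$ pieces (Gusfield, 1980). This bound is attained (Carstensen, 1983; Mulmuley and Shah, 2001). Gajjar and Radhakrishnan (2019) attain it in planar graphs and extend the upper bound to polynomial arc lengths. Nikolova et al. (2006) use the upper bound for a nonconvex routing problem and also give a smoothed analysis. Our exact algorithm uses Gusfield's argument, and one step of our lower bound builds on the recursive constructions in these papers.

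**Hardness of sparse regression.** Zhang et al. (2014) and Foster et al. (2015) prove computational lower bounds for sparse regression with specially constructed design matrices. Here each row of the design is restricted to one or two indicator entries.

### 1.2 Summary of the Approach and Contributions

The following table summarises our results.

| Setting | Exact solution | Approximation | Under Gaussian noise |
|---|---|---|---|
| One predictor, fixed intercept | $O(p^2)$ operations | | |
| One predictor | $n^{\Theta(\log n)}$ time, under ETH | Factor $1+\varepsilon$ in polynomial time | Exact in polynomial time, with high probability |
| Two predictors | NP-hard | NP-hard for every constant factor | Oracle inequality unattainable in polynomial time, unless NP ⊆ BPP |

**Lower bounds.** For one predictor, we use equally spaced level means so that exponentially many clusterings tie. Groups of rare levels break these ties in a way that we control, and the digits of the optimal intercept encode a graph colouring. For two predictors, we relate fusion to finding a small set that contains a translate of each of several given sets. We compute the optimum of this problem exactly on products of maximum cut instances.

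**Algorithms.** We show that each nonzero cluster is an interval intersected with a half-plane in the coordinates (level mean, inverse count). This leads to the exact algorithm. We also give an $O(p^2)$ solver for a fixed intercept, which repairs an error in the block solver of Behdin et al. (2026) for unequal counts. Running it over a grid of intercepts gives the approximation scheme and the result under noise.

**Organisation.** Section 2 states the problem. Section 3 presents the lower bounds, and Section 4 presents the algorithms. All proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Notation

There are $n$ observations and $q$ categorical predictors with $p$ levels in total, all of which are observed. We write $y\in\mathbb R^n$ for the response, $X\in\{0,1\}^{n\times p}$ for the matrix of dummy variables, and $\mathcal I_j\subseteq[p]$ for the levels of predictor $j$. The number of nonzero clusters of $\beta\in\mathbb R^p$ is
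$$K(\beta)=\sum_{j=1}^q|\{\beta_i:i\in\mathcal I_j,\ \beta_i\ne0\}|.$$

The input consists of the $n$ individual observations and the tuning parameters. "Time" refers to bit complexity for rational input. "Operations" are arithmetic operations, square roots and comparisons, counted after the level means have been computed.

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. It implies that 3-colourability of a $\nu$-vertex graph cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001).

### 2.2 Estimator

Given $\lambda_0,\lambda\ge0$, the ClusterLearn-L0 estimator solves
$$\min_{\alpha\in\mathbb R,\ \beta\in\mathbb R^p}\ \|y-\alpha\mathbf 1-X\beta\|_2^2+\lambda_0\|\beta\|_0+\lambda\sum_{j=1}^q|\{\beta_i:i\in\mathcal I_j\}|.\tag{1}$$
Our tuning parameters are $n$ times those of Behdin et al. (2026).

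Their statistical model is $y=f^*+\epsilon$, with $f^*$ deterministic and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. Let $\lambda_0$ be a sufficiently large constant multiple of $\sigma^2\log(ep)$. Their Theorem 1 shows that, with high probability, a global solution satisfies
$$\|f^*-\hat\alpha\mathbf 1-X\hat\beta\|_2^2+\lambda K(\hat\beta)\le C\inf_{\alpha,\beta}\Big\{\|f^*-\alpha\mathbf 1-X\beta\|_2^2+\lambda K(\beta)+\sigma^2(\|\beta\|_0+1)\log(ep)\Big\}\tag{2}$$
for a universal constant $C$.

When $q=1$, let $n_i$ and $\bar y_i$ be the count and the mean response of level $i$, ordered so that $\bar y_1\le\dots\le\bar y_p$. Define
$$F(\alpha,\beta)=\sum_{i=1}^pn_i(\bar y_i-\alpha-\beta_i)^2+\lambda_0\|\beta\|_0+\lambda K(\beta),\qquad F(\alpha)=\min_\beta F(\alpha,\beta).\tag{3}$$
If no coefficient is zero, moving one cluster value into the intercept increases neither (1) nor (3). If some coefficient is zero, the two objectives differ by $\lambda$ plus the within-level sum of squares. Hence Problem (1) is equivalent to minimising $F$. We call $\{i:\beta_i=0\}$ the *zero cluster*.

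**Example 1.** Fix $\alpha=0$ in (1). Take means $(9,10,11)$, counts $(10,1,10)$, no within-level variation, $\lambda_0=200$ and $\lambda=50$. Setting $\beta_1$ or $\beta_3$ to zero costs at least $810$, and having no zero coefficient costs at least $670$. The remaining candidates are $(10,0,10)$, with objective $620$, and $(9,0,11)$, with objective $650$. Thus the optimal coefficients are not monotone in the means.

Yu and Jin (2026) give a similar example for their constrained problem. Behdin et al. (2026, Section 4.2.1) take the optimal coefficients to be monotone and count jumps in place of distinct values. This is valid for equal counts or $\lambda_0=0$, but in Example 1 it returns $(9,0,11)$. The issue does not affect their mixed integer formulation or their theory for the global solution.

## 3 Lower Bounds

### 3.1 One Predictor

Our first main result shows that Problem (1) is not polynomial under ETH, even for a one-way layout.

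**Theorem 1.** *Under ETH, no algorithm solves Problem (1) with $q=1$ in time $n^{o(\log n)}$. This holds even when $\lambda_0$ and $\lambda$ are integers in $[1,n]$ and each response is a rational number with $O(\log^2n)$ bits.*

Section 4 gives a matching upper bound. It also shows that the free intercept, both penalties and the unequal counts are all needed for this result.

### 3.2 Two Predictors

The difficulty in Theorem 1 comes from near-ties between clusterings. With two predictors, the difficulty persists under coarse approximation and under noise.

**Theorem 2.** *Let $q=2$, and let $C\ge1$ be any constant.*

*(a) It is NP-hard to approximate the optimal value of Problem (1) within a factor $C$, even when $\lambda_0=0$ and both $\lambda$ and the responses are integers in $[0,n]$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial-time estimator satisfies (2) with probability at least $2/3$ for all designs, all $f^*$ and all $\lambda\in[\sigma^2,n\sigma^2]$, even when $\sigma=1$ is known.*

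In part (b), the estimator receives $\lambda$, the design, and the responses rounded to polynomially many digits. It need not attempt to solve (1).

**Remark 1.** The designs in the proof are connected, so the fitted values determine the coefficients up to the usual shifts. They are highly unbalanced and have many clusters. Theorem 2 does not rule out efficient cluster recovery under balance and separation conditions.

## 4 Algorithms

Throughout this section, $q=1$.

### 4.1 Exact Solutions

We begin with the subproblem that arises in block coordinate descent.

**Proposition 1.** *For fixed $\alpha$ and arbitrary counts, both (1) and (3) can be minimised over $\beta$ in $O(p^2)$ operations.*

For the penalised problem, this improves on the bound of Yu and Jin (2026), whose method also handles cardinality constraints.

To optimise over the intercept, we need candidate clusters that do not depend on $\alpha$. Let $\mathcal H$ be the family of sets
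$$\{i\in[p]:a\bar y_i+b>\lambda_0/n_i\},\qquad a,b\in\mathbb R.$$
These sets are cut from $p$ points in the plane by half-planes. There are $O(p^2)$ of them, and they can be listed in polynomial time. For $G\subseteq[p]$, put $\mathrm{SS}(G)=\min_c\sum_{i\in G}n_i(\bar y_i-c)^2$.

Form a directed graph on $\{0,\dots,p\}$. For every $j<k$ and $H\in\mathcal H$, let $G=(j,k]\cap H$ and include an arc from $j$ to $k$ of length
$$\sum_{i\in(j,k]\setminus G}n_i(\bar y_i-\alpha)^2+\mathrm{SS}(G)+\lambda_0|G|+\lambda\,1(G\ne\emptyset).\tag{4}$$

**Lemma 1.** *For every $\alpha$, the value $F(\alpha)$ is the length of a shortest path from $0$ to $p$. Such a path determines a minimiser $\beta$.*

Each arc length is a polynomial in $\alpha$ of degree at most two, so we can compute the whole function $F$ by repeatedly doubling the number of arcs allowed.

**Theorem 3.** *Problem (1) with $q=1$ can be solved in time $p^{\log_2p+O(1)}$ times a polynomial in the input length.*

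ETH excludes quasi-polynomial algorithms for NP-hard problems. Since $p\le n$, Theorems 1 and 3 have the following consequence.

**Corollary 1.** *Under ETH, Problem (1) with one predictor has complexity $n^{\Theta(\log n)}$, up to a polynomial factor in the input length. It is neither solvable in polynomial time nor NP-hard.*

Together with Proposition 1, the next result shows that each ingredient of the hard instances is needed.

**Proposition 2.** *Problem (1) with $q=1$ is solvable in polynomial time if $\lambda_0=0$, if $\lambda=0$, or if the counts take a bounded number of distinct values.*

### 4.2 Approximate Solutions and Exactness under Noise

Suppose that $\lambda>0$, and put $\rho=\sqrt{\lambda_0+\lambda}$.

**Algorithm 1** (grid search with tolerance $h>0$).

1. For every $i\in[p]$ and every integer $j$ with $|j|\le\lceil\rho\sqrt n/h\rceil$, set $\alpha=\bar y_i+jh/\sqrt n$ and minimise $F(\alpha,\cdot)$ using Proposition 1.
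2. Refit each resulting partition. That is, give each cluster its mean, and take as the intercept the mean of a cluster with the most levels.
3. Return the best among these fits and the intercept-only fit.

**Theorem 4.** *Algorithm 1 uses $O(p^3(1+\rho\sqrt n/h))$ operations and has the following properties.*

*(a) For $h=\rho\sqrt\varepsilon$ and every $y$, its output is within a factor $1+\varepsilon$ of the optimum of (1).*

*(b) If $y\sim\mathcal N(f^*,\sigma^2I_n)$ for any $f^*\in\mathbb R^n$, its output is a global solution of (1) with probability at least*
$$1-2ph\,(2+\rho/\sigma)\sqrt{n/\lambda}.$$

Suppose that $\sigma^2\le\lambda\le n^{O(1)}\sigma^2$ and $\lambda_0\le n^{O(1)}\sigma^2$. This range contains the tuning used for cluster recovery by Behdin et al. (2026). Part (b) then gives the exact estimator with probability $1-\delta$ in $n^{O(1)}/\delta$ operations, without assuming separation, sparsity or balance. In particular, the guarantee that Theorem 2(b) excludes for two predictors is attainable for one.

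# Appendix: Proofs and Technical Details

Notation introduced within an appendix is local to it.

## A Proof of Theorem 1

We first encode graph colouring as an optimisation problem over binary words. We then build a dataset whose optimal clusterings solve that problem.

### A.1 Preliminaries

The first lemma forces repeated copies of $k$ digits to agree. The idea of reading the digits of a parameter repeatedly, while storing partial sums in the position of a path, comes from Carstensen (1983) and Mulmuley and Shah (2001).

Let $k\ge2$, $D\ge1$ and $T=2^k-1$. Write each $t\in[T]$ as $t=(2j-1)2^{m-1}$. Call $m$ the *rank* of $t$, and put $\pi_t=(-1)^{j-1}$. Let $T_m$ be the set of indices of rank $m$, so that $|T_m|=2^{k-m}$. Define
$$g_m(t)=\sum_{s\in T_m,\ s\le t}\pi_s\in\{0,1\},\qquad S(t)=\{m:g_m(t)=1\}.$$
Step $t$ toggles the rank of $t$ in this set. This is the reflected binary Gray code, so $S(1),\dots,S(T)$ are all the nonempty subsets of $[k]$.

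**Lemma A.1.** *In time polynomial in $T$ and $\log D$, one can compute integers $u_t$, $\Gamma_t$ and $d_t>0$, each with $O(k\log(TD))$ bits, with the following property. For $a\in\{0,\dots,D\}^T$, put $r_t=\sum_{s\le t}\pi_sa_s$. Then*
$$\sum_td_ta_t^2+\sum_t\Gamma_t(r_t^2-r_{t-1}^2)-\Big(\sum_tu_ta_t\Big)^2\ge0,\tag{A.1}$$
*with equality if and only if $a$ is constant on every $T_m$.*

*Proof.* Put $B=6T^5D^2$ and $\omega_m=2^kB^{k-m}$. For $t\in T_m$, put $u_t=\omega_m/|T_m|$.

We define $\Gamma$ on $T_m$ for $m=k,k-1,\dots,1$. The indices of rank greater than $m$ are $t=j2^m$ with $0<j<2^{k-m}$. For these, set
$$\tau_j=\pi_t\omega_mu_t-g_m(t)\Gamma_t,$$
and set $\tau_0=\tau_{2^{k-m}}=0$. For $s=(2j-1)2^{m-1}$, define $\Gamma_s=\pi_s(\tau_{j-1}-\tau_j)$. Then
$$|\Gamma_s|\le4\omega_m^2/B\qquad(s\in T_m).\tag{A.2}$$
Indeed, if (A.2) holds for the higher ranks, then $|\tau_j|\le\omega_m\omega_{m+1}+4\omega_{m+1}^2/B\le2\omega_m^2/B$.

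Define a symmetric matrix $M$ by
$$M_{st}=\pi_s\pi_t\Gamma_{\max(s,t)}\quad(s\ne t),\qquad M_{tt}=\omega_mu_t-\sum_{s\in T_m\setminus\{t\}}M_{st}\quad(t\in T_m),$$
and put $d_t=M_{tt}-\Gamma_t$. By (A.2), $d_t\ge\omega_m^2/T-4T\omega_m^2/B>0$. Since $r_t^2-r_{t-1}^2=a_t^2+2\pi_ta_tr_{t-1}$, the left side of (A.1) is $a^\top Ra$, where $R=M-uu^\top$.

If $t=j2^m$, a telescoping sum gives
$$\sum_{s\in T_m}M_{st}=\pi_t\big(g_m(t)\Gamma_t+\tau_j\big)=\omega_mu_t.$$
The sum also equals $\omega_mu_t$ for $t\in T_m$, by the definition of $M_{tt}$. As $\sum_{s\in T_m}u_s=\omega_m$, we obtain
$$(R\mathbf 1_{T_m})_t=0\quad\text{whenever } t \text{ has rank at least } m.\tag{A.3}$$
By symmetry, $\mathbf 1_{T_m}^\top R\mathbf 1_{T_{m'}}=0$ for all $m,m'$. Thus $a^\top Ra=0$ if $a$ is constant on every $T_m$.

Otherwise, let $m$ be the smallest rank on which $a$ is not constant. By (A.3), setting the entries of smaller rank to zero leaves $a^\top Ra$ unchanged. On the indices of rank at least $m$, write $R=R^0+E$. Here $R^0$ equals $\omega_m^2\big(I/|T_m|-\mathbf 1\mathbf 1^\top/|T_m|^2\big)$ on $T_m\times T_m$ and is zero elsewhere. By (A.2) and $\omega_{m+1}=\omega_m/B$, every entry of $E$ has absolute value at most $5T\omega_m^2/B$. Therefore
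$$a^\top Ra\ge\frac{\omega_m^2}{|T_m|^2}\sum_{\substack{s,t\in T_m\\ s<t}}(a_s-a_t)^2-\frac{5T^3D^2\omega_m^2}{B}\ge\frac{\omega_m^2}{6T^2}>0.\qquad\square$$

For a word $w\in\{0,1\}^J$, its $j$-th *move* is the triple $(j,h,w_j)$, where $h=w_1+\dots+w_{j-1}$. Given weights $c$ and $s$ on moves, let $c(w)$ and $s(w)$ be their sums over the moves of $w$. A word is *balanced* if it has $J/2$ ones.

**Lemma A.2.** *Given a graph on $k^2$ vertices, one can compute in time $2^{O(k)}$ an even integer $J=2^{\Theta(k)}$ and integer weights $c,s$ with $O(k^2)$ bits such that $c(w)\ge s(w)^2$ for all $w\in\{0,1\}^J$. Equality holds for some balanced word if and only if the graph is 3-colourable.*

*Proof.* Split the vertices into $k$ groups of size $k$. Number the pairs (group, colouring of that group) by $v=1,\dots,V$, where $V=k3^k$. Give $v$ the label $v+(2V+1)v^2$, and let $D$ be the largest label. The sum of two labels determines $v+v'$ and $v^2+v'^2$, and hence the pair $\{v,v'\}$.

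Let $A_{\{m\}}$ consist of the labels of proper colourings of group $m$. Let $A_{\{m,m'\}}$ consist of the sums of labels of jointly proper colourings of groups $m$ and $m'$. For $|S|>2$, let $A_S=\mathbb Z$. The graph is 3-colourable exactly when some $x\in\{0,\dots,D\}^k$ satisfies
$$\sum_{m\in S}x_m\in A_S\quad\text{for every nonempty } S\subseteq[k].\tag{A.4}$$

Take $J=2TD$. The last $TD$ moves have zero weights, so any choice of the first $TD$ letters extends to a balanced word at no cost. Split these first letters into $T$ blocks of length $D$.

A letter in block $t$ is *active* if it is $1$ and $\pi_t=1$, or if it is $0$ and $\pi_t=-1$. Let $a_t$ count the active letters in block $t$. Then
$$r_t=w_1+\dots+w_{tD}-D\,|\{t'\le t:\pi_{t'}=-1\}|,$$
so the last move of block $t$ determines $r_t$.

Give an active letter in position $l$ of block $t$ the weights $s=u_t$ and $c=(2l-1)d_t$. Inactive letters have zero weights. To the $c$-weight of the last move of block $t$, add
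$$(\Gamma_t-\Gamma_{t+1})r_t^2+1(r_t\notin A_{S(t)}),\qquad\text{where }\Gamma_{T+1}=0.$$
The sum of $2l-1$ over the active positions is at least $a_t^2$, with equality when the active letters come first. Hence $c(w)-s(w)^2$ is at least the left side of (A.1) plus the number of $t$ with $r_t\notin A_{S(t)}$, and this bound is attained for every $a$.

By Lemma A.1, the bound is nonnegative. It vanishes exactly when $a$ has a constant value $x_m$ on each $T_m$ and $r_t=\sum_{m\in S(t)}x_m$ lies in $A_{S(t)}$ for all $t$. This is condition (A.4). $\square$

The next lemma supplies exponentially many tied clusterings. For a finite set $G$ of integers, let $\mathrm{SS}(G)$ be its sum of squared deviations from its mean. Call a partition of $[p_0]$ *regular* if every part is an interval with $L$ or $L+1$ elements.

**Lemma A.3.** *Let $L\ge5$, $\Lambda=L(L+1)(2L+1)/12$ and $U=p_0L(L+1)/4$. The sum of $\mathrm{SS}(G)+\Lambda$ over the parts of a partition of $[p_0]$ equals $U$ if the partition is regular. Otherwise, it is at least $U+1$.*

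*Proof.* An interval with $\ell$ elements has $\mathrm{SS}=(\ell^3-\ell)/12$, and
$$\frac{\ell^3-\ell}{12}+\Lambda-\frac{\ell L(L+1)}4=\frac{(\ell-L)(\ell-L-1)(\ell+2L+1)}{12}.$$
The right side is zero for $\ell\in\{L,L+1\}$ and at least $1$ for all other positive integers.

For any set of $\ell$ integers, $\mathrm{SS}$ is $1/\ell$ times the sum of squared pairwise differences. If the set is not an interval, at least $\ell-1$ pairs straddle a gap. Its $\mathrm{SS}$ then exceeds that of an interval by at least $3(\ell-1)/\ell\ge1$. Summing over the parts proves the claim. $\square$

### A.2 The Dataset

Take $J,c,s$ from Lemma A.2. Put $L=10J$ and $p_0=2JL+J$. Take $\Lambda,U$ from Lemma A.3, and put $Y=\lceil U\rceil+1$.

In the rest of this appendix, $O(Q^{-a})$ denotes a quantity bounded by $Q^{-a}$ times a fixed polynomial in $J$. We take $Q$ to be the smallest power of $4$ above $J^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

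The tuning parameters are $\lambda_0=Q$ and $\lambda=Q^3\Lambda$. We work with the objective $F/Q^3$. Thus a level has *weight* $n_i/Q^3$, a nonzero coefficient costs $\mu=Q^{-2}$, and a nonzero cluster costs $\Lambda$. All observations of a level have the same response.

**Base levels.** For each $i\in[p_0]$, create a level of weight $1$ with response $Y+i$. For a set $I\subseteq[p_0]$, let $z_I$ be the mean response of its base levels. Among intervals with $L$ or $L+1$ elements, the numbers $2z_I$ are distinct integers.

Every regular partition has $2J$ intervals, of which $J$ are long. Indeed, $aL+b=p_0$ with $0\le b\le a$ forces $a=2J$ and $b=J$.

For each move $e=(j,h,b)$ that occurs in a balanced word, put $v=2(j-1)L+2h$ and $\ell=L+b$, and *mark* the two intervals
$$I=(v,v+\ell],\qquad I'=(v+\ell,v+2\ell].$$
Their left endpoints are $(2j-2)L+2h$ and $(2j-1)L+2h+b$, where $2h+b<L$. So a marked interval determines its move and whether it is the first or the second of its pair. Moreover, the only marked interval starting where $I$ ends is $I'$. It follows that regular partitions consisting entirely of marked intervals correspond bijectively to balanced words.

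**Auxiliary levels.** Each marked interval $I$ receives a group of $m_I$ levels with total weight $M_I$ and common response $y_I$. We define these quantities for the two intervals $I,I'$ of a move $e=(j,h,b)$ together.

Put $\zeta_j=Y+(2j-1)L$ and $d=2h+b+\tfrac12$. Then
$$z_{I'}-z_I=\ell,\qquad \frac{z_I+z_{I'}}2=\zeta_j+d,\qquad 0<\frac{2d}{\ell}\le\frac25.$$
Let $M_I$ be a multiple of $Q^{-3}$ nearest to $(1+2d/\ell)/Q$, and let $M_{I'}=2/Q-M_I$. Both weights lie in $[1/(2Q),3/(2Q)]$, and
$$M_Iz_I+M_{I'}z_{I'}=2\zeta_j/Q+O(Q^{-3}).\tag{A.5}$$

Put $g=1/(16Q)$. For every marked interval $I$, set $m_I=\lfloor(M_Iz_I^2-g)/\mu\rfloor$, and divide $Q^3M_I$ observations as evenly as possible among $m_I$ levels. The average count is at least $Q/z_I^2$. Hence each of these levels has weight $\omega=(M_I/m_I)(1+O(Q^{-1}))$, and
$$\mu/\omega=z_I^2-g/M_I+O(Q^{-1}),\qquad \tfrac1{24}\le g/M_I\le\tfrac18.\tag{A.6}$$

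Define $W=Q^2+\sum_IM_I-2J/Q$, where the sum is over all marked intervals. Choose a power of two $\eta=2^{-O(k^2)}$ such that $W\eta\max\{1,|c(e)|,|s(e)|\}\le Q^{-3}$ for all moves $e$.

The responses have the form $y_I=z_I+t_I/M_I$. Write
$$g_I=M_Iz_I^2-\mu m_I+2z_It_I+\frac{t_I^2}{|I|+M_I}.$$
For each move $e$, we choose $t_I,t_{I'}=O(Q^{-3/2})$ so that
$$M_Iy_I+M_{I'}y_{I'}=2\zeta_j/Q-W\eta\,s(e),\tag{A.7}$$
$$\big|g_I+g_{I'}-2g+W\eta^2c(e)\big|\le W\eta^2/(4J).\tag{A.8}$$

To see that this is possible, use (A.7) to eliminate $t_{I'}$. By (A.5), $t_{I'}=-t_I+O(Q^{-3})$. The expression inside the absolute value in (A.8) then equals $-2\ell t_I+O(Q^{-2})$, uniformly for $|t_I|\le Q^{-3/2}$. It changes sign on this interval, and its derivative is bounded by a polynomial in $J$. Thus $O(k^2)$ bisection steps give a dyadic $t_I$ satisfying (A.8). In particular, every marked interval satisfies
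$$y_I=z_I+O(Q^{-1/2}),\qquad g_I=g+O(Q^{-3/2}).\tag{A.9}$$

**Anchor levels.** Finally, create $Q^5$ levels with one observation each, so that their total weight is $Q^2$. Their common response $y_0$ is defined by
$$Q^2y_0+\sum_IM_Iy_I=\frac2Q\sum_{j=1}^J\zeta_j.\tag{A.10}$$
Thus $y_0=O(Q^{-3})$.

The dataset has $n=2^{\Theta(k)}$ observations and is constructed in time $2^{O(k)}$. Its responses have $O(k^2)=O(\log^2n)$ bits, and its tuning parameters are integers in $[1,n]$.

### A.3 Optimal Solutions

Let $(\alpha,\beta)$ minimise $F$. We determine its form in four steps.

**Step 1: the intercept is small.** Cluster the base levels by a regular partition, and put all other levels in the zero cluster with intercept $y_0$. This shows that the optimal value is at most $U+O(Q^{-1})<U+1$.

The anchor levels contribute at least $\min\{Q^2(y_0-\alpha)^2,Q^3\}$. Hence $\alpha=O(Q^{-1})$. Each anchor level therefore costs $O(Q^{-5})<\mu$ in the zero cluster, so it belongs to that cluster. No base level belongs to it, since this would cost more than $Y^2\ge U+1$.

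**Step 2: the base levels form a regular partition.** Let $\mathcal P$ be the partition of the base levels induced by $\beta$, and let $\theta_G$ be the fitted value on $G\in\mathcal P$. If $K'$ nonzero clusters contain no base level, the objective is at least
$$\sum_{G\in\mathcal P}\big(\mathrm{SS}(G)+\Lambda+|G|(\theta_G-z_G)^2\big)+\Lambda K'.$$
By Lemma A.3 and Step 1, $\mathcal P$ is regular, $K'=0$, and $\theta_G=z_G+O(Q^{-1/2})$.

**Step 3: the auxiliary levels follow their intervals.** Each level takes a cheapest option among the zero cluster and the existing nonzero clusters. Consider an auxiliary level of weight $\omega$ attached to $I$. It prefers cluster $G$ to the zero cluster when
$$(y_I-\theta_G)^2<(y_I-\alpha)^2-\mu/\omega,$$
and it prefers the zero cluster when the inequality is reversed.

By (A.6) and (A.9), the right side is $g/M_I+O(Q^{-1/2})$, where $g/M_I\in[\tfrac1{24},\tfrac18]$. The left side is $O(Q^{-1})$ for $G=I$, and it is at least $\tfrac14-O(Q^{-1/2})$ for $G\ne I$. Thus all levels attached to $I$ join cluster $I$ if $I\in\mathcal P$. Otherwise they all join the zero cluster.

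**Step 4: the partition is a word.** Moving the levels attached to $I$ from the zero cluster to cluster $I$, and refitting that cluster, changes the objective by
$$\mu m_I+\frac{|I|M_I}{|I|+M_I}(y_I-z_I)^2-M_I(y_I-\alpha)^2=-g_I+2\alpha M_Iy_I-M_I\alpha^2.$$
Put $Z(\alpha)=Q^2(y_0-\alpha)^2+\sum_IM_I(y_I-\alpha)^2$. For any regular partition $\mathcal P$, the assignment described in Steps 1–3, with each nonzero cluster fitted by its mean, has objective
$$U+\mu p_0+Z(\alpha)+\sum_{I\in\mathcal P\text{ marked}}\big(-g_I+2\alpha M_Iy_I-M_I\alpha^2\big).\tag{A.11}$$
At the optimal $\alpha$, each summand is $-1/(16Q)+O(Q^{-3/2})$. A partition with fewer than $2J$ marked intervals is therefore worse than the partition of any balanced word. So the optimal partition corresponds to a balanced word.

*Proof of Theorem 1.* For a balanced word $w$, substitute (A.7), (A.8) and (A.10) into (A.11). The selected auxiliary levels have total weight $2J/Q$, so the coefficient of $\alpha^2$ is $W$. The terms involving $\zeta_j$ cancel, and the objective becomes
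$$F_0+W\big(\alpha-\eta s(w)\big)^2+W\eta^2\big(c(w)-s(w)^2+\delta_w\big),\qquad|\delta_w|\le\tfrac14.$$
Here $F_0=U+\mu p_0+Z(0)-2Jg$ does not depend on $w$, and $\delta_w$ does not depend on $\alpha$.

By Lemma A.2 and the integrality of $c$ and $s$, the optimal value is below $F_0+W\eta^2/2$ exactly when the graph is 3-colourable. A graph on $\nu$ vertices can be padded to $k^2$ vertices with $k=\lceil\sqrt\nu\rceil$. An $n^{o(\log n)}$ algorithm for Problem (1) would therefore decide 3-colourability in time $2^{o(\nu)}$, contradicting ETH. $\square$

## B Proof of Theorem 2

### B.1 Preliminaries

For some $\varepsilon_0>0$, it is NP-hard to approximate the size of a maximum cut within a factor $1+\varepsilon_0$ (Håstad, 2001). Let $(V,E)$ be a graph with $m\ge1$ edges and no loops or isolated vertices. Let $\mathrm{mc}$ be the size of its maximum cut, and put $\tau=3m-\mathrm{mc}$.

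Orient the edges arbitrarily. For $v\in V$, let $A_v\subset E\times\mathbb Z$ contain $(e,0)$ for every edge $e$ leaving $v$, and both $(e,-1)$ and $(e,1)$ for every edge $e$ entering $v$. For $\mathbf v\in V^r$, let
$$A_{\mathbf v}=A_{v_1}\times\dots\times A_{v_r}\subset E^r\times\mathbb Z^r.$$
Translations act on the integer coordinates only.

**Lemma B.1.** *The smallest subset of $E^r\times\mathbb Z^r$ containing a translate of every $A_{\mathbf v}$ has exactly $\tau^r$ elements. The minimum is attained with translations in $\{0,1\}^r$.*

*Proof.* Let $t\in\{0,1\}^V$ describe a maximum cut. The set $\bigcup_v(A_v+t_v)$ has two elements for each cut edge and three for each other edge. It therefore has size $\tau$, and its $r$-th Cartesian power gives the upper bound.

For the lower bound, we first prove a claim. *If $U_1,\dots,U_N\subset E\times\mathbb Z$ and each $A_v$ has a translate in at least $h\ge1$ of these sets, then $\sum_j|U_j|\ge h\tau$.*

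For each $v$, choose a set $N_v$ of exactly $h$ indices, and integers $t_{v,j}$ with $A_v+t_{v,j}\subseteq U_j$ for $j\in N_v$. For an edge $e=uv$, put $a_e=|N_u\cap N_v|$. Let $b_e$ count the indices $j\in N_u\cap N_v$ with $|t_{u,j}-t_{v,j}|=1$. These are exactly the indices at which the two translates share an element with first coordinate $e$. Hence
$$\sum_j|U_j|\ge\sum_e(3h-b_e).$$

We bound $\sum_eb_e$ by correlated sampling, as in Broder (1997) and Kleinberg and Tardos (2002). Order the indices uniformly at random, and draw independent fair bits $\chi_j$. Each vertex $v$ takes the first index $j$ in $N_v$ and joins side $t_{v,j}+\chi_j\bmod2$ of a cut.

For $e=uv$, consider the first index in $N_u\cup N_v$. If it is one of those counted by $b_e$, the edge is cut. If it lies in only one of the two sets, the endpoints take different indices, and the edge is cut with probability $1/2$. Therefore
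$$\Pr(e\text{ is cut})\ge\frac{b_e+(h-a_e)}{h+(h-a_e)}\ge\frac{b_e}h.$$
Thus $\sum_eb_e\le h\cdot\mathrm{mc}$, which proves the claim.

The claim with $h=N=1$ gives the lemma for $r=1$. For $r>1$, let $U$ be a finite set containing a translate of every $A_{\mathbf v}$. Consider its nonempty fibres $U_x\subset E\times\mathbb Z$ over the first $r-1$ factors. For fixed $v$, the set of $x$ such that $U_x$ contains a translate of $A_v$ contains a translate of every $A_{\mathbf v'}$ with $\mathbf v'\in V^{r-1}$. By induction, it has at least $\tau^{r-1}$ elements. The claim with $h=\tau^{r-1}$ now gives $|U|=\sum_x|U_x|\ge\tau^r$. $\square$

### B.2 The Reduction

Fix a constant $r$, and put
$$P=(3m)^r,\qquad H=10P,\qquad D=5PH^r,\qquad\lambda=PH^{2r},\qquad R=100\lambda P^3.$$
Note that $\sum_{\mathbf v}|A_{\mathbf v}|=P$, $|V|^r\le P$ and $2^r\le\tau^r\le P$. For $x\in\mathbb Z^r$, write $\langle x\rangle=\sum_iH^{i-1}x_i$. Fix a bijection $\iota:E^r\to[m^r]$.

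The first predictor has a level $(\mathbf v,\mathbf e,x)$ for each $\mathbf v\in V^r$ and $(\mathbf e,x)\in A_{\mathbf v}$, and one further level $*$. The second predictor has a level for each $\mathbf v\in V^r$. The observations are as follows.

- Each cell $((\mathbf v,\mathbf e,x),\mathbf v)$ has $R$ observations with mean $D\iota(\mathbf e)+\langle x\rangle$.
- Each cell $(*,\mathbf v)$ has one observation with mean $0$.

This defines $X$ and $f^*$. The sample size is polynomial in $m$. Both $\lambda$ and the entries of $f^*$ are integers in $[0,n]$. Write
$$\mathcal L(\alpha,\beta)=\|f^*-\alpha\mathbf 1-X\beta\|_2^2+\lambda K(\beta).$$

**Lemma B.2.** *Every $(\alpha,\beta)$ satisfies $\mathcal L(\alpha,\beta)\ge\lambda\tau^r/2$. With $y=f^*$ and $\lambda_0=0$, the optimal value of (1) is at most $3\lambda\tau^r$.*

*Proof.* For the upper bound, take optimal translations $t_{\mathbf v}\in\{0,1\}^r$ from Lemma B.1. Set
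$$\alpha=\beta_*=0,\qquad\beta_{\mathbf v}=-\langle t_{\mathbf v}\rangle,\qquad\beta_{(\mathbf v,\mathbf e,x)}=D\iota(\mathbf e)+\langle x+t_{\mathbf v}\rangle.$$
Only the cells $(*,\mathbf v)$ have nonzero residuals, and their total loss is at most $PH^{2r}=\lambda$. The two predictors use at most $\tau^r+1$ and $2^r$ values. The objective is thus at most $\lambda(\tau^r+2^r+2)\le3\lambda\tau^r$.

For the lower bound, we may assume that the squared loss is at most $\lambda P$. Put $s_{\mathbf v}=-\alpha-\beta_{\mathbf v}$. Then
$$\big|\beta_{(\mathbf v,\mathbf e,x)}-D\iota(\mathbf e)-\langle x\rangle-s_{\mathbf v}\big|\le\frac1{10P},\qquad|\beta_*-s_{\mathbf v}|\le PH^r.$$
Suppose that levels $(\mathbf v,\mathbf e,x)$ and $(\mathbf v',\mathbf e',x')$ have equal coefficients. Then $D|\iota(\mathbf e)-\iota(\mathbf e')|\le2PH^r+2H^r+1<D$. Consequently,
$$\mathbf e=\mathbf e',\qquad\big|s_{\mathbf v'}-s_{\mathbf v}-\langle x-x'\rangle\big|\le\frac1{5P}.\tag{B.1}$$

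For each such ordered pair of levels, draw an arc from $\mathbf v$ to $\mathbf v'$ with label $x-x'$. A simple cycle, including a loop or a cycle of length two, has at most $P$ arcs. Its labels sum to an integer vector $d$ with $\|d\|_\infty\le2P<H$. Summing (B.1) around the cycle gives $|\langle d\rangle|\le1/5$. So $\langle d\rangle=0$, and hence $d=0$.

There are therefore vectors $t_{\mathbf v}\in\mathbb Z^r$ with $t_{\mathbf v'}-t_{\mathbf v}=x-x'$ on every arc. Levels with equal coefficients then have the same image $(\mathbf e,x+t_{\mathbf v})$. By Lemma B.1,
$$K(\beta)+1\ge\Big|\bigcup_{\mathbf v}(A_{\mathbf v}+t_{\mathbf v})\Big|\ge\tau^r.$$
Since $\tau^r\ge2$, the lower bound follows. $\square$

*Proof of Theorem 2.* For part (a), take $y=f^*$ and $\lambda_0=0$. The objective in (1) is at least $\mathcal L$, so its optimal value lies in $[\lambda\tau^r/2,\,3\lambda\tau^r]$. A constant-factor approximation therefore determines $\tau^r$ within a factor $C'$ that depends only on $C$. It determines $\tau$ within a factor $(C')^{1/r}$. We have $\mathrm{mc}=3m-\tau$ and $\mathrm{mc}\ge m/2$. For a sufficiently large constant $r$, we thus approximate $\mathrm{mc}$ within a factor $1+\varepsilon_0$.

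For part (b), add simulated standard Gaussian noise to $f^*$. The rounded responses can be sampled in polynomial time with exponentially small total variation error. Run the estimator and compute $\mathcal L(\hat\alpha,\hat\beta)$, which is possible because the reduction knows $f^*$.

Since $p\le2P+1$, we have $(p+1)\log(ep)\le\lambda$. Whenever (2) holds, Lemma B.2 gives
$$\lambda\tau^r/2\le\mathcal L(\hat\alpha,\hat\beta)\le4C\lambda\tau^r.$$
As in part (a), this approximates $\mathrm{mc}$ within a factor $1+\varepsilon_0$, now with probability at least $2/3-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

## C Proofs for the Exact Algorithms (Section 4.1)

For fixed $\alpha$, define
$$\phi_i(c)=\min\{n_i(\bar y_i-\alpha)^2,\ \lambda_0+n_i(\bar y_i-c)^2\}.$$
This is a nondecreasing function of $|\bar y_i-c|$.

### C.1 Proof of Lemma 1

Given a path, fit each of its nonempty sets $G$ by its mean, and put the remaining levels in the zero cluster. The resulting objective is at most the length of the path.

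Conversely, consider any $\beta$. If $\beta=0$, use the arc from $0$ to $p$ with $H=\emptyset$. Otherwise, let $c_1<\dots<c_K$ be the fitted values of the nonzero clusters. Split $[p]$ into at most $K$ intervals according to the nearest $c_l$, breaking ties to the left.

A level in the interval of $c_l$ contributes at least $\phi_i(c_l)$ to the loss and the sparsity penalty. The second term in $\phi_i(c_l)$ is strictly smaller than the first exactly when
$$(c_l-\alpha)(2\bar y_i-\alpha-c_l)>\lambda_0/n_i.\tag{C.1}$$
This inequality defines a member of $\mathcal H$. The corresponding arcs form a path of length at most $F(\alpha,\beta)$. $\square$

### C.2 Proof of Proposition 1

Put $w(j,k)=\lambda+\min_c\sum_{j<i\le k}\phi_i(c)$. By the argument above, $F(\alpha)$ is the smaller of $F(\alpha,0)$ and the shortest path length from $0$ to $p$ under $w$.

The functions $\phi_i$ are piecewise quadratic, with at most $2p$ breakpoints in total. After sorting these once, we can evaluate any $w(j,k)$ by a sweep in $O(p)$ operations.

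As for other location problems on a line (Hassin and Tamir, 1991), the lengths satisfy
$$w(a,c)+w(b,d)\le w(a,d)+w(b,c)\qquad(a<b<c<d).\tag{C.2}$$
To prove this, let $u$ be an optimal centre for $(a,d]$. Let $v$ be an optimal centre for $(b,c]$, which we may take in $[\bar y_{b+1},\bar y_c]$.

If $u\le v$, use $u$ on $(a,c]$ and $v$ on $(b,d]$. Compared with the right side of (C.2), only the levels in $(c,d]$ change centre. They satisfy $u\le v\le\bar y_i$, so their costs do not increase. If $u>v$, use $v$ on $(a,c]$ and $u$ on $(b,d]$, and argue in the same way for $(a,b]$.

Under (C.2), the algorithm of Wilber (1988) finds a shortest path with $O(p)$ evaluations of $w$ and $O(p)$ further operations. This proves the claim for (3).

Problem (1) charges for the value zero only when it is used. Apart from the within-level sum of squares, its optimum for fixed $\alpha$ is therefore the smaller of $\lambda+F(\alpha)$ and
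$$p\lambda_0+\min_{\mathcal P}\sum_{G\in\mathcal P}(\mathrm{SS}(G)+\lambda),$$
where $\mathcal P$ ranges over partitions of $[p]$. The last minimum is ordinary weighted clustering on a line, which the interval dynamic program solves in $O(p^2)$ operations. $\square$

### C.3 Proof of Theorem 3

Let $F_t^{jk}(\alpha)$ be the shortest length of a path from $j$ to $k$ with at most $2^t$ arcs, where $F_t^{jj}=0$. We store this function as a list of quadratic pieces, each with a path attaining it. Let $N_t$ be the largest number of pieces over $j\le k$.

Two distinct polynomials of degree at most two cross at most twice. Hence the lower envelope of $N$ such polynomials has at most $2N-1$ pieces, and divide and conquer computes it in $O(N\log N)$ operations. In particular, $N_0=O(p^2)$. Next,
$$F_{t+1}^{jk}=\min_{j\le l\le k}\big(F_t^{jl}+F_t^{lk}\big).$$
Each sum has at most $2N_t$ pieces. The polynomial on each piece is the length of an actual path, so it is at least $F_{t+1}^{jk}$ on the whole line. Thus $F_{t+1}^{jk}$ is the lower envelope of at most $2(p+1)N_t$ polynomials, and
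$$N_{t+1}\le4(p+1)N_t.$$

By Lemma 1, after $\lceil\log_2p\rceil$ rounds we have $F$, with at most $p^{\log_2p+O(1)}$ pieces. Minimise each of their polynomials over $\mathbb R$, and return the best intercept with its path.

Each polynomial is a sum of at most $p$ arc lengths, so its coefficients have polynomial bit length. Breakpoints are roots of rational polynomials of degree at most two and can be compared exactly in polynomial time. $\square$

### C.4 Proof of Proposition 2

If $\lambda_0=0$, Problem (1) is ordinary weighted clustering on a line. If $\lambda=0$, then $F(\alpha)=\sum_i\min\{n_i(\bar y_i-\alpha)^2,\lambda_0\}$, which has at most $2p+1$ quadratic pieces.

Suppose that the counts take $d$ distinct values. In an optimal solution, we may place in the zero cluster exactly the levels for which (C.1) fails for every $l$. For a fixed count, this condition restricts $\bar y_i$ to an intersection of half-lines, which is an interval. There are therefore at most $(p+1)^{2d}$ candidates for the zero cluster. For each candidate, fit the intercept by its mean and solve ordinary clustering on the remaining levels. The best resulting fit is optimal. $\square$

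## D Proof of Theorem 4

The grid has $O(p(1+\rho\sqrt n/h))$ points, so Proposition 1 gives the operation count.

Let $(\hat\alpha,\hat\beta)$ minimise $F$ and have a nonempty zero cluster. Fitting one level exactly increases the penalties by at most $\rho^2$. Hence
$$n_i(\bar y_i-\hat\alpha-\hat\beta_i)^2\le\rho^2\qquad(i\in[p]).\tag{D.1}$$
Applying (D.1) to a level in the zero cluster shows that some grid point $\tilde\alpha$ is within $h/\sqrt n$ of $\hat\alpha$. Let $\tilde\beta$ be the solution computed at that point. Since $\hat\alpha$ minimises the loss given $\hat\beta$,
$$F(\tilde\alpha,\tilde\beta)\le F(\tilde\alpha,\hat\beta)=F(\hat\alpha,\hat\beta)+n(\tilde\alpha-\hat\alpha)^2\le F(\hat\alpha,\hat\beta)+h^2.\tag{D.2}$$

**Part (a).** Refitting does not increase $F$, so the output is within $h^2$ of the optimum of (1). If $\hat\beta=0$, the intercept-only fit is optimal. Otherwise, the optimum is at least $\rho^2$, and $h^2=\varepsilon\rho^2$ gives the claim.

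**Part (b).** We show that, with high probability, every solution within $h^2$ of the optimum has nearly the same fitted values. This plays the role of the gap between the best and second-best solutions in the analysis of random linear objectives by Beier and Vöcking (2006).

The variables $z_i=\sqrt{n_i}\,\bar y_i$ are independent Gaussians with variance $\sigma^2$, where the levels now keep their original labels. Let $\Phi(z)$ be the minimum of $F$ as a function of these variables. By (D.1),
$$\Phi(z+te_i)\le\Phi(z)+2\rho|t|+t^2\qquad\text{for all }z,t.$$
Dividing a displacement into arbitrarily many equal steps shows that $\Phi$ is $2\rho$-Lipschitz in each coordinate. In particular, $\Delta_i(z)=\Phi(z+he_i)-\Phi(z)$ satisfies $|\Delta_i|\le2\rho h$.

Consider any solution with objective at most $\Phi(z)+h^2$, and put $r_i=z_i-\sqrt{n_i}(\alpha+\beta_i)$. Evaluating this solution at $z\pm he_i$ gives
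$$\Phi(z\pm he_i)\le\Phi(z)\pm2hr_i+2h^2.$$
Consequently,
$$\frac{\Delta_i(z)}{2h}-h\le r_i\le\frac{\Delta_i(z-he_i)}{2h}+h.$$
This interval does not depend on the solution. Its length $\ell_i(z)$ is nonnegative, because it contains the residual of the optimum.

The $L^1$ distance between two normal densities with variance $\sigma^2$ and means $h$ apart is at most $h/\sigma$. Therefore
$$\mathbb E\,\ell_i=2h+\frac{\mathbb E\,\Delta_i(z-he_i)-\mathbb E\,\Delta_i(z)}{2h}\le h(2+\rho/\sigma).$$
By Markov's inequality and a union bound, all the $\ell_i$ are less than $\tfrac12\sqrt{\lambda/n}$ with at least the probability stated in the theorem. On this event, (D.2) and $n_i\ge1$ give
$$|(\tilde\alpha+\tilde\beta_i)-(\hat\alpha+\hat\beta_i)|<\tfrac12\sqrt{\lambda/n}\qquad(i\in[p]).\tag{D.3}$$

Finally, suppose that $\beta$ minimises $F(\alpha,\cdot)$ and has distinct values $b\ne0$ and $b'$. The fitted value $\alpha+b$ is the mean of its cluster. Changing $b$ to $b'$ thus increases the loss by at most $n(b-b')^2$ and reduces the penalties by at least $\lambda$. Hence $|b-b'|\ge\sqrt{\lambda/n}$.

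This separation holds for both $\tilde\beta$ and $\hat\beta$. Together with (D.3), it shows that $\tilde\beta_i=\tilde\beta_j$ if and only if $\hat\beta_i=\hat\beta_j$. Step 2 of Algorithm 1 returns a fit at least as good as any solution with this partition. That fit is therefore a global solution of (1). $\square$
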